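# HOW MANY ORIENTATIONS DOES A MINISUM LOCATION PROBLEM NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the $A$-distance, travel in the plane is restricted to $m$ given orientations. We ask by what factor the optimal minisum cost can increase when only the best $k$ of them are kept. The worst factor over all $A$ is exactly $4/3$ for $k=2$ and exactly $\frac{2k}{\pi}\tan\frac{\pi}{2k}$ for every $k\ge4$. For $k=3$ we give only bounds. If the orientations may have different unit costs, i.e. for planar block norms, the worst factor equals, for every $k\ge2$, the worst area ratio of a smallest symmetric $2k$-gon circumscribed about a symmetric convex body. This is again $4/3$ for $k=2$, and is the reciprocal of Reinhardt's least packing density for $k=3$. The upper bounds hold for all minisum models whose constraints do not depend on the distance. The case $k=2$ also gives a stronger form of Grünbaum's $4/3$ bound for projection constants.

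## 1. Introduction

In a minisum location problem, facilities are placed on a plane so that a weighted sum of travel distances is as small as possible. When travel is possible only along a finite set $A$ of orientations, the appropriate distance is the $A$-distance of Widmayer et al. [16]. Giving each orientation its own unit cost leads to the block norms of Ward and Wendell [15].

Kon and Kushimoto [9] used the $A$-distance as a model of the road distance. They showed that a single facility can be located at an intersection point of $A$-oriented lines through the demand points, and gave an algorithm which traces these lines. With two orientations the distance is rectilinear up to a linear map, and even the multifacility problem reduces to minimum cuts [11]. Each further orientation makes both the road system and the computation more expensive. So it is natural to ask how much the further orientations can save.

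Two kinds of answers are known. First, one can approximate a distance for all trips simultaneously. Every planar norm is within the factor $3/2$ of a parallelogram norm [1], but the factor $2$ is needed for $A=\{0,\frac\pi3,\frac{2\pi}3\}$ if the two orientations must belong to $A$. Second, for the Euclidean distance one can rotate $k$ equally spaced orientations at random. This loses the factor

$$E_k=\frac{2k}{\pi}\tan\frac{\pi}{2k}=1+\frac{\pi^2}{12k^2}+O(k^{-4})$$

on average, as in Schneider's theorem on perimeters of circumscribed polygons [13]. That argument needs every orientation to be available at the same cost, and its conclusion is false for some $A$-distances when $k=2,3$.

In this article, we study the worst factor when the $k$ orientations must be taken from an arbitrary $A$. The results are as follows, where $\Gamma_k$ is the area ratio of Definition 3 and $\delta$ is the least lattice packing density of a symmetric convex body in the plane.

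| Orientations kept | $A$-distances | Block norms |
|---|---|---|
| $k=2$ | $4/3$ | $\Gamma_2=4/3$ |
| $k=3$ | between $(3+\sqrt2)/4$ and $1/\delta$ | $\Gamma_3=1/\delta$ |
| $k\ge4$ | $E_k$ | $\Gamma_k$, where $E_k\le\Gamma_k\le E_{k-2}$ |

The lower bounds already occur in the single facility problem. The upper bounds are achieved by a list of at most $m=|A|$ subsets of $A$ which does not depend on the demand.

The closest earlier result is that a two-dimensional normed space has projection constant at most $4/3$. This was conjectured by Grünbaum [6] and proved by Chalmers and Lewicki [3]; other proofs are in [2,4]. By duality, it factors the plane through a rectilinear space of arbitrarily high dimension, but it does not select two orientations. Our case $k=2$ does so, and implies that result by a different argument.

In section 2, we collect definitions and results on the $A$-distance and on circumscribed polygons. In section 3, we prove the above bounds and state the resulting algorithm. Section 4 contains numerical examples, and section 5 contains conclusions.

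## 2. The $A$-Metric

Let $A=\{\alpha_1,\dots,\alpha_m\}$, $m\ge2$, be a set of orientations. Orientations are angles modulo $\pi$, and we also regard a set of orientations as a $\pi$-periodic subset of $\boldsymbol R$. We set $\boldsymbol a(\alpha)=(\cos\alpha,\sin\alpha)$ and $\boldsymbol a_j=\boldsymbol a(\alpha_j)$. Let $c_j>0$ be the cost of a unit length in the orientation $\alpha_j$.

**Definition 1 (The Weighted $A$-Distance)** *For $B\subset A$ with $|B|\ge2$, we set*

$$\|\boldsymbol z\|_B=\min\Big\{\sum_{\alpha_j\in B}c_j|\lambda_j| : \boldsymbol z=\sum_{\alpha_j\in B}\lambda_j\boldsymbol a_j\Big\},\qquad d_B(\boldsymbol x,\boldsymbol y)=\|\boldsymbol x-\boldsymbol y\|_B .$$

*We call $d_A$ a weighted $A$-distance, and call it unweighted if all $c_j=1$.*

The unweighted case is the $A$-distance of [9,16], and the weighted case gives all planar block norms. Clearly $d_B\ge d_A$. An orientation with $\|\boldsymbol a_j\|_A<c_j$ is never used and can be deleted, so we assume $\|\boldsymbol a_j\|_A=c_j$ for all $j$. This is automatic in the unweighted case.

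A convex body $K$ is a compact convex subset of $\boldsymbol R^2$ with interior points. Its area is $|K|$, and its support function is $h_K(\alpha)=\max_{\boldsymbol x\in K}\langle\boldsymbol x,\boldsymbol a(\alpha)\rangle$. "Symmetric" means symmetric about the origin.

**Definition 2 (The Circumscribed Polygon)** *For a convex body $K$ and any finite set $B$ of at least two orientations, we set*

$$P_B(K)=\{\boldsymbol x:\langle\boldsymbol x,\boldsymbol a(\beta)\rangle\le h_K(\beta)\ \text{ for all }\beta\in B\}.$$

For a $2\pi$-periodic function $f$ and consecutive elements $\beta<\beta'$ of $B$, we set

$$(T_Bf)(\alpha)=\frac{f(\beta)\sin(\beta'-\alpha)+f(\beta')\sin(\alpha-\beta)}{\sin(\beta'-\beta)},\qquad\beta\le\alpha\le\beta'. \tag{2.1}$$

Since every line defining $P_B(K)$ touches $K$, the support function of $P_B(K)$ is $T_Bh_K$. Linear programming duality, applied to Definition 1, gives the following lemma.

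**Lemma 1** *Let $L=\{\boldsymbol x:|\langle\boldsymbol x,\boldsymbol a_j\rangle|\le c_j,\ j=1,\dots,m\}$. For $B\subset A$ with $|B|\ge2$,*

$$\|\boldsymbol a(\alpha)\|_A=h_L(\alpha),\qquad\|\boldsymbol a(\alpha)\|_B=h_{P_B(L)}(\alpha)=(T_Bh_L)(\alpha).$$

*In particular, $\|\cdot\|_B$ is linear on the cone between any two consecutive directions of $B$.*

For $2\pi$-periodic Lipschitz functions $f,g$, we set

$$V(f,g)=\frac12\int_0^{2\pi}(fg-f'g')\,d\alpha .$$

The number $V(K,L)=V(h_K,h_L)$ is the mixed area of $K$ and $L$.

**Theorem 1 (see [14])** *For convex bodies $K,L$, we have $V(K,K)=|K|$ and Minkowski's inequality $V(K,L)\ge\sqrt{|K||L|}$. If $K$ is a polygon whose sides have lengths $\ell_i$ and outer normals $\boldsymbol a(\beta_i)$, then $V(K,L)=\frac12\sum_i\ell_ih_L(\beta_i)$.*

**Definition 3 (The Area Ratio)** *For $k\ge2$, we set*

$$\Gamma_k=\sup_M\ \min_{2\le|B|\le k}\frac{|P_B(M)|}{|M|},$$

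*where $M$ ranges over symmetric convex bodies and $B$ over arbitrary sets of orientations.*

**Theorem 2 ([10], [12])** *We have $\Gamma_2=4/3$. The greatest lattice packing density of a symmetric convex body $M$ is $|M|/\min_{2\le|B|\le3}|P_B(M)|$. Hence $\Gamma_3=1/\delta$, where $\delta$ is the infimum of this density over $M$.*

Tammela's bound and Reinhardt's smoothed octagon give $0.8926\le\delta\le0.90242$ (see [7]). A recent preprint of Xue [17] proves that the smoothed octagon is extremal, which gives

$$\Gamma_3=\frac{\sqrt8-1}{8-\sqrt{32}-\ln2}=1.1081\ldots$$

Our proofs do not use this value. For larger $k$, the classical averaging method of Sas and L. Fejes Tóth (see [5]) gives the following estimate. We include its proof for completeness.

**Lemma 2** *For $k\ge4$, $E_k\le\Gamma_k\le E_{k-2}$.*

**Proof** The disc gives the lower bound. For the upper bound, after a linear map we may assume that $M$ lies in the strip $|x|\le1$ and contains $(\pm1,0)$. Let $f\ge0$ be its concave upper boundary, so that $|M|=2\int_{-1}^1f$.

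We set $\tau=\pi/(2(k-2))$. For $t\in(0,2\tau)$, the points $\cos(t+2j\tau)$, $j=0,\dots,k-3$, divide $[-1,1]$ into $k-1$ intervals $I$ with midpoints $x_I$. Take supporting lines to the graph of $f$ at these midpoints, their reflections in the origin, and the lines $x=\pm1$. They bound a circumscribed polygon with at most $k$ orientations and with area at most $2\sum_I|I|f(x_I)$.

We average the sum over $t$. An inner interval has length $2\sin\tau\sin s$ and midpoint $\cos\tau\cos s$, where $s$ runs once through $(\tau,\pi-\tau)$. So the inner intervals contribute the integral of $f$ over $|x|<\cos^2\tau$ with the weight $\tan\tau/\tau$. The interval $[\cos t,1]$ has midpoint $x=\cos^2(t/2)$. It contributes the integral of $f$ over $(\cos^2\tau,1)$ with the weight $\tan(t/2)/\tau\le\tan\tau/\tau$, and the other end is similar. Thus the average area is at most $(\tan\tau/\tau)|M|=E_{k-2}|M|$. □

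The next lemma is a version of the familiar argument of rotating a side of a circumscribed polygon.

**Lemma 3** *Let $M$ be a symmetric polygon whose outer normals have orientations in $A$. Then $|P_B(M)|\le\Gamma_k|M|$ for some $B\subset A$ with $2\le|B|\le k$.*

**Proof** Take $B$ which satisfies the inequality and $2\le|B|\le k$, and assume $\beta\in B\setminus A$. It is sufficient to move $\beta$ into $A$, or to delete it, without increasing the area. Let $\alpha<\beta<\alpha'$ be the neighbors of $\beta$ in $A$. While $\beta$ moves in $[\alpha,\alpha']$, the two corresponding sides rotate about fixed vertices $\pm\boldsymbol z$ of $M$.

Case 1. Assume $|B|\ge3$. The two sides cut congruent, possibly degenerate, triangles from opposite corners of $P_{B\setminus\{\beta\}}(M)$. Choose affine coordinates in which one of these corners is the positive quadrant, the vertex $\boldsymbol z$ is $(z_1,z_2)$, and the side has slope $-s<0$. Twice the area of the triangle is $2z_1z_2+z_1^2s+z_2^2/s$, which is convex in $s$. So we can move $\beta$ in one direction, without decreasing the triangle, until it reaches $A$ or merges with another element of $B$.

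Case 2. Assume $|B|=2$. Choose linear coordinates in which the fixed sides are $y=\pm1$. The moving sides are $x=sy\pm(z_1-sz_2)$, and the area is $4|z_1-sz_2|$. The range of $s$ is a closed segment or half line, since $\alpha'-\alpha<\pi$. On this range the area is a positive affine function. So it is smallest at a finite end point, where $\beta\in\{\alpha,\alpha'\}$. □

## 3. The Minisum Location Problem

For demand points $\boldsymbol y_1,\dots,\boldsymbol y_n$ with weights $w_i>0$, the single facility problem under $d_B$ is

$$\min_{\boldsymbol x\in\boldsymbol R^2}F_B(\boldsymbol x),\qquad F_B(\boldsymbol x)=\sum_{i=1}^nw_id_B(\boldsymbol x,\boldsymbol y_i). \tag{3.1}$$

More generally, *a minisum model* consists of a nonempty set of feasible plans. The cost of a plan is a finite sum $f+\sum_iw_id_B(\boldsymbol x_i,\boldsymbol y_i)$. Here the fixed cost $f\ge0$, the weights $w_i\ge0$ and the points may depend on the plan, but neither they nor the feasibility of a plan depend on $B$. Multifacility, $p$-median, capacitated location-allocation, hub location and Steiner tree problems have this form. Let $\operatorname{Opt}(B)$ be the infimum of the cost.

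We set $\mathcal B_k=\{B\subset A:2\le|B|\le k\}$. We call a probability distribution $(p_B)$ on $\mathcal B_k$ *a $C$-mixture* if

$$\sum_Bp_B\|\boldsymbol a_j\|_B\le C\,c_j,\qquad j=1,\dots,m. \tag{3.2}$$

**Theorem 3** *If $(p_B)$ is a $C$-mixture, then $d_A\le\sum_Bp_Bd_B\le C\,d_A$. In every minisum model,*

$$\operatorname{Opt}(A)\le\min_{B:\,p_B>0}\operatorname{Opt}(B)\le C\operatorname{Opt}(A).$$

**Proof** Write $\boldsymbol z=\sum_j\lambda_j\boldsymbol a_j$ with $\|\boldsymbol z\|_A=\sum_jc_j|\lambda_j|$. By the triangle inequality and (3.2), $\sum_Bp_B\|\boldsymbol z\|_B\le C\|\boldsymbol z\|_A$. Since $C\ge1$, the average cost of any plan under $d_B$ is at most $C$ times its cost under $d_A$. This average is at least $\min_{p_B>0}\operatorname{Opt}(B)$. The left inequalities follow from $d_B\ge d_A$. □

To construct mixtures, we represent the demand by one convex body and the distance by another. The next theorem bounds the loss for such a pair by the loss of area for a single body.

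**Theorem 4** *Let $K,L$ be convex bodies with $|K|=|L|$, and let $M=K+L$ be their Minkowski sum. For every finite set $B$ of at least two orientations,*

$$\frac{V(K,P_B(L))}{V(K,L)}\le\frac{|P_B(M)|}{|M|}.$$

**Proof** We write $T=T_B$. Between consecutive elements of $B$, we have $(Tg)''+Tg=0$, and $f-Tf$ vanishes on $B$. Integration by parts on each of these intervals gives $V(f-Tf,Tg)=0$ for all Lipschitz $f,g$. Therefore

$$Q(f,g):=V(f,Tg)-V(f,g)=V(Tf,Tg)-V(f,g)=-V(f-Tf,\,g-Tg), \tag{3.3}$$

and $Q$ is a symmetric bilinear form.

Each of the intervals is shorter than $\pi$, and $\varphi=f-Tf$ vanishes at its end points. By Wirtinger's inequality, $\int\varphi'^2\ge\int\varphi^2$ on the interval. So $Q(f,f)\ge0$ for every $f$. Taking $f=h_K-h_L$ and using $h_M=h_K+h_L$, we obtain

$$4Q(h_K,h_L)\le Q(h_M,h_M)=|P_B(M)|-|M|.$$

On the other hand, Minkowski's inequality and $|K|=|L|$ give

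$$|M|=|K|+2V(K,L)+|L|\le4V(K,L).$$

Hence

$$\frac{V(K,P_B(L))}{V(K,L)}-1=\frac{Q(h_K,h_L)}{V(K,L)}\le\frac{|P_B(M)|-|M|}{|M|}.\qquad\square$$

**Theorem 5** *For every weighted $A$-distance and every $k\ge2$, there is a $\Gamma_k$-mixture on $\mathcal B_k$ which uses at most $m$ sets.*

**Proof** By the minimax theorem, a $\Gamma_k$-mixture exists if

$$\min_{B\in\mathcal B_k}\sum_j\mu_j\|\boldsymbol a_j\|_B\le\Gamma_k\sum_j\mu_jc_j \tag{3.4}$$

for all $\mu_1,\dots,\mu_m\ge0$. By continuity, we may assume that all $\mu_j>0$.

Let $L$ be as in Lemma 1. Let $K$ be the Minkowski sum of $m$ segments centered at the origin, the $j$th being perpendicular to $\boldsymbol a_j$ and of length $\mu_j$. The sides of $K$ have outer normals $\pm\boldsymbol a_j$ and lengths $\mu_j$. By Theorem 1 and Lemma 1,

$$V(K,L)=\sum_j\mu_jc_j,\qquad V(K,P_B(L))=\sum_j\mu_j\|\boldsymbol a_j\|_B. \tag{3.5}$$

Multiplying all $\mu_j$ by a constant, we may assume $|K|=|L|$. The outer normals of the symmetric polygon $M=K+L$ have orientations in $A$. By Lemma 3, $|P_B(M)|\le\Gamma_k|M|$ for some $B\in\mathcal B_k$. Now Theorem 4 and (3.5) give (3.4).

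Finally, minimizing $C$ subject to (3.2), $\sum_Bp_B=1$ and $p_B\ge0$ is a linear program with $m+1$ constraints besides nonnegativity. In a basic optimal solution $C$ is positive, so at most $m$ of the $p_B$ are positive. □

For the unweighted distance and $k\ge4$, there is an explicit mixture. We rotate $k$ equally spaced orientations at random and round each of them to the nearest element of $A$. We shall show that the rounding loses nothing against the Euclidean factor $E_k$, however irregular $A$ is. The assumption $k\ge4$ is needed for the following inequality.

**Lemma 4** *Let $0<\tau\le\pi/8$, $\theta=\tan\tau$ and $H(x)=(\theta-\tau+x)\cot x$. For $0<\gamma<\gamma'\le2\tau$,*

$$H(\gamma)-H(\gamma')\ge\theta\tan(\gamma'-\gamma).$$

**Proof** We set $\gamma=\tau+r$, $\gamma'=\tau+s$, where $-\tau<r<s\le\tau$, and $q(y)=(\tan y-y)\cot(\tau+y)$. By the addition formula,

$$H(\tau+y)=1-\theta\tan y-q(y),\qquad\tan(s-r)-\tan s+\tan r=-\tan r\tan s\tan(s-r).$$

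So the assertion is equivalent to

$$q(s)-q(r)\ge-\theta\tan r\tan s\tan(s-r). \tag{3.6}$$

Case 1. Assume $rs\ge0$. The right side of (3.6) is nonpositive, so it is sufficient to show that $q$ is increasing. For $y<0$, $-q(y)=(\tan|y|-|y|)\cot(\tau-|y|)$ increases with $|y|$. For $0<y\le\tau$, we have $\tan y-y\le y\tan^2y$ and $\sin(2\tau+2y)\ge\frac2\pi(2\tau+2y)>2y$. Hence

$$\frac{q'(y)}{q(y)}=\frac{\tan^2y}{\tan y-y}-\frac{2}{\sin(2\tau+2y)}>0.$$

Case 2. Assume $r<0<s$. We set $X=\tan s$ and $Y=\tan|r|$. Then (3.6) becomes

$$(1-XY)\big[(X-s)\cot(\tau+s)+(Y-|r|)\cot(\tau-|r|)\big]\ge\theta XY(X+Y). \tag{3.7}$$

For fixed $r,s$, the left side decreases and the right side increases with $\tau$. So we may assume $\tau=\pi/8$, where $\theta=\sqrt2-1$ and $X,Y\le\theta$.

The function $(X-\arctan X)/X^3=\int_0^1\lambda^2(1+\lambda^2X^2)^{-1}d\lambda$ is decreasing, and its value at $X=\theta$ is $0.3027\ldots$. Hence $X-s\ge0.302X^3$ and $Y-|r|\ge0.302Y^3$. Moreover,

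$$(1-XY)\cot(\tau+s)\ge1-\theta^2=2\theta,$$

$$(1-XY)\cot(\tau-|r|)=\frac{(1-XY)(1+\theta Y)}{\theta-Y}\ge\frac{1-Y/\theta}{\theta-Y}=\frac1\theta.$$

Since $0.302/\theta^2>1.76$, the left side of (3.7) is at least $\theta(0.604X^3+1.76Y^3)$. By the inequality of arithmetic and geometric means,

$$X^2Y\le\tfrac49X^3+\tfrac34Y^3,\qquad XY^2\le\tfrac4{27}X^3+Y^3.$$

So the right side of (3.7) is at most $\theta(\frac{16}{27}X^3+\frac74Y^3)$. As $\frac{16}{27}<0.604$ and $\frac74<1.76$, (3.7) holds. □

For $\omega\in\boldsymbol R$, let $N(\omega)$ be the element of the periodic set $A$ nearest to $\omega$, taking the larger one in a tie. We set

$$B(\omega)=\{N(\omega+j\pi/k):j\in\boldsymbol Z\}.$$

**Theorem 6** *Let $d_A$ be unweighted and $k\ge4$. If $\omega$ is uniformly distributed on $[0,\pi/k)$, then the distribution of $B(\omega)$ is an $E_k$-mixture on $\mathcal B_k$. It uses at most $m$ sets.*

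**Proof** Modulo $\pi$, the angles rounded to one orientation form an arc of length at most $\pi/2$. Such an arc cannot contain all $k$ equally spaced points, so $B(\omega)\in\mathcal B_k$. The set $B(\omega)$ has period $\pi/k$ in $\omega$. It changes only when $\omega$ is congruent modulo $\pi/k$ to one of the $m$ midpoints between consecutive orientations. So at most $m$ sets occur.

We verify (3.2) for one orientation, which we may assume to be $0$ after a rotation. We set $\tau=\pi/(2k)$, $\theta=\tan\tau$, and for $0<t<2\tau$,

$$\xi=N(t),\qquad\eta=-N(t-2\tau),\qquad\gamma=\frac{\xi+\eta}2,\qquad v=\frac{\xi-\eta}2.$$

The step function $\xi$ is nondecreasing in $t$, and $\eta$ is nonincreasing. Since $0\in A$,

$$0\le\xi\le2t,\qquad0\le\eta\le2(2\tau-t),\qquad\text{and so}\quad\gamma\le2\tau. \tag{3.8}$$

If $\xi,\eta>0$, then $-\eta$ and $\xi$ are consecutive in $B(t)$. By Lemma 1 and (2.1),

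$$\|\boldsymbol a(0)\|_{B(t)}=\frac{\sin\xi+\sin\eta}{\sin(\xi+\eta)}=\frac{\cos v}{\cos\gamma}.$$

If $\xi\eta=0$, then $0\in B(t)$, and the first and last expressions both equal $1$. As $E_k=\theta/\tau$, we have to show

$$\int_0^{2\tau}\frac{\cos v}{\cos\gamma}\,dt\le2\theta. \tag{3.9}$$

We define

$$\Psi(t,\xi,\eta)=(t-\tau-v)\frac{\cos v}{\cos\gamma}+(\theta-\tau+\gamma)\frac{\sin v}{\sin\gamma},$$

where the second term is $0$ if $\gamma=0$. Between the finitely many jumps of $\xi$ and $\eta$, the derivative of $\Psi$ in $t$ is the integrand of (3.9). Near $t=0$ we have $\xi=0$, so $\Psi$ starts at $-\theta$ or $-\tau$. Near $t=2\tau$ we have $\eta=0$, so $\Psi$ ends at $\theta$ or $\tau$. Since $\tau<\theta$, (3.9) follows if no jump decreases $\Psi$.

If $\xi$ and $\eta$ jump simultaneously, we treat the two jumps one after the other. The bounds (3.8) also hold for the intermediate pair. Since $\Psi(2\tau-t,\eta,\xi)=-\Psi(t,\xi,\eta)$, a downward jump of $\eta$ is equivalent to an upward jump of $\xi$. So it is sufficient to consider a jump from $\xi$ to $\xi'>\xi$ with $\eta$ fixed. It takes place at $t=(\xi+\xi')/2$.

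(i) When $\eta=0$, the change of $\Psi$ is $\theta-\tau>0$ if $\xi=0$, and is $0$ otherwise.

(ii) When $\eta>0$, let $\gamma',v'$ be the values after the jump, so that $0<\gamma<\gamma'\le2\tau$. We have $t-\tau-v=\gamma'-\tau$ and $t-\tau-v'=\gamma-\tau$. Since $v=\gamma-\eta$,

$$\frac{\cos v}{\cos\gamma}=\cos\eta+\sin\eta\tan\gamma,\qquad\frac{\sin v}{\sin\gamma}=\cos\eta-\sin\eta\cot\gamma,$$

and similarly for $\gamma',v'$. In the change of $\Psi$, the terms with $\cos\eta$ cancel. What remains is

$$\begin{aligned}&\sin\eta\,\big[(\gamma-\tau)\tan\gamma'-(\gamma'-\tau)\tan\gamma+H(\gamma)-H(\gamma')\big]\\&\qquad=\sin\eta\,(1+\tan\gamma\tan\gamma')\big[H(\gamma)-H(\gamma')-\theta\tan(\gamma'-\gamma)\big].\end{aligned}$$

This is nonnegative by Lemma 4. □

Next we show that Theorems 5 and 6 cannot be improved. Let $R_k$ be the supremum of

$$\min_{B\in\mathcal B_k}\operatorname{Opt}(B)\big/\operatorname{Opt}(A)$$

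over all $A$, all unit costs, and all single facility problems (3.1) with $\operatorname{Opt}(A)>0$. Let $\rho_k$ be the same supremum over unweighted distances only.

**Theorem 7** *We have $R_k=\Gamma_k$ for every $k\ge2$, and*

$$\rho_2=\frac43,\qquad\frac{3+\sqrt2}4\le\rho_3\le\Gamma_3,\qquad\rho_k=\frac{2k}\pi\tan\frac\pi{2k}\quad(k\ge4).$$

*The same statements hold if the suprema are taken over all minisum models.*

**Proof** The upper bounds, for all minisum models, follow from Theorems 2, 3, 5 and 6.

For the lower bounds, let $L$ be a symmetric polygon whose sides have outer normals $\pm\boldsymbol a_j$ and lengths $\mu_j$. Take these orientations as $A$, and set $c_j=h_L(\alpha_j)$. Place demand points at $\pm\boldsymbol a_j$, each with the weight $\mu_j$. Every $F_B$ is even and convex, so the origin is optimal. By (3.5) with $K=L$, and by (3.3),

$$\frac{\operatorname{Opt}(B)}{\operatorname{Opt}(A)}=\frac{V(L,P_B(L))}{V(L,L)}=\frac{|P_B(L)|}{|L|}. \tag{3.10}$$

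Any symmetric convex body $M$ is contained in symmetric polygons $L$ with area arbitrarily close to $|M|$, and $P_B(L)\supset P_B(M)$. Thus $R_k\ge\Gamma_k$.

Now let $L$ be the regular $2m$-gon circumscribed about the unit circle, so that all $c_j=1$. If the gaps of $B$ modulo $\pi$ are $g_1,g_2,\dots$, then (3.10) equals

$$\frac{\sum_i\tan(g_i/2)}{m\tan(\pi/2m)}.$$

Its minimum over $\mathcal B_k$ is $4/3$ for $(m,k)=(3,2)$, and $(3+\sqrt2)/4$ for $(m,k)=(4,3)$. In general, the numerator is at least $k\tan(\pi/2k)$ by convexity. Letting $m\to\infty$ gives $\rho_k\ge E_k$. □

Note that $E_2=1.2732\ldots<4/3$ and $E_3=1.1026\ldots<(3+\sqrt2)/4=1.1035\ldots$. So the bound $E_k$ holds for all unweighted $A$-distances exactly when $k\ge4$.

The case $k=2$ has the following consequence for projections. The bound $4/3$ is the theorem of Chalmers and Lewicki [3]. What we add is the special form of the projection. We call a projection of $\ell_\infty^n$ onto a two-dimensional subspace *interpolating* if it depends on only two coordinates.

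**Corollary** *Every two-dimensional subspace of real $\ell_\infty^n$ is the range of a projection of norm at most $4/3$ which is a convex combination of interpolating projections.*

**Proof** Write the subspace as $\{(\langle\boldsymbol v_i,\boldsymbol x\rangle)_{i=1}^n:\boldsymbol x\in\boldsymbol R^2\}$. The convex hull of the points $\pm\boldsymbol v_i$ is the unit ball of a weighted $A$-distance, where $A$ consists of the orientations of its vertices. For $B\in\mathcal B_2$ with vertices $\boldsymbol v_r,\boldsymbol v_s$, write $\boldsymbol v_i=\lambda_i\boldsymbol v_r+\lambda_i'\boldsymbol v_s$. Then $|\lambda_i|+|\lambda_i'|=\|\boldsymbol v_i\|_B$, and $(\Pi_Bu)_i=\lambda_iu_r+\lambda_i'u_s$ defines an interpolating projection onto the subspace. For the mixture of Theorem 5, Theorem 3 gives

$$\Big\|\sum_Bp_B\Pi_B\Big\|\le\max_i\sum_Bp_B\|\boldsymbol v_i\|_B\le\frac43\max_i\|\boldsymbol v_i\|_A=\frac43.\qquad\square$$

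Theorems 3, 5 and 6 reduce a problem with $m$ orientations to at most $m$ problems with at most $k$ orientations. We assume here that the latter problems have optimal plans.

**The Orientation Selecting Algorithm**

Step 1. If $d_A$ is unweighted and $k\ge4$, go to Step 2. Otherwise go to Step 3.

Step 2. Sort the $m$ midpoints between consecutive orientations modulo $\pi/k$. Choose one $\omega$ inside each resulting arc, and list the sets $B(\omega)$. Go to Step 4.

Step 3. Find a basic optimal solution of the linear program in the proof of Theorem 5, and list the sets $B$ with $p_B>0$.

Step 4. Solve the problem under $d_B$ for each listed $B$. Output the set and the plan with the least cost.

The cost of the output, under both $d_B$ and $d_A$, is at most $E_k\operatorname{Opt}(A)$ if Step 2 was used, and at most $\Gamma_k\operatorname{Opt}(A)$ otherwise. The complexity of Step 2 is $O(mk\log m)$ by binary search. The linear program in Step 3 has $O(m^k)$ variables. Neither step depends on the demand.

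For $k=2$, each problem in Step 4 is rectilinear after a linear map. For example, the rectilinear multifacility problem with given weights between facilities is solved by minimum cuts [11], and has an optimal solution at intersection points [8]. So under any planar block norm, that problem has a solution within $4/3$ of the optimum in which every facility is at an intersection point in the sense of [9].

## 4. Numerical Example

First we use the data of [9]. The distance is unweighted, $A=\{0,\frac\pi4,\frac\pi2,\frac{3\pi}4\}$, and the demand points are $(63,97)$, $(102,7)$, $(10,90)$, $(197,57)$, $(73,20)$, all with weight $1$. The optimal value is $F_A(73,36)=340.22$. We set $k=2$.

1. (Step 3) The sets $B_1=\{0,\frac\pi2\}$ and $B_2=\{\frac\pi4,\frac{3\pi}4\}$, each with probability $\frac12$, form an optimal mixture with $C=(1+\sqrt2)/2=1.2071\ldots$.
2. (Step 4) Taking medians in the respective coordinates, we have $\operatorname{Opt}(B_1)=386$ at $(73,57)$ and $\operatorname{Opt}(B_2)=403.05$ at $(81,28)$.

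So $B_1$ is selected, and the cost increases by the factor $1.135$. If all four orientations remain available, the selected location has the cost $F_A(73,57)=343.82$.

Next let $A=\{0^\circ,30^\circ,\dots,150^\circ\}$ be unweighted, and set $k=4$. Step 2 lists

$$\{0^\circ,60^\circ,90^\circ,150^\circ\},\qquad\{30^\circ,60^\circ,120^\circ,150^\circ\},\qquad\{0^\circ,30^\circ,90^\circ,120^\circ\},$$

each with probability $\frac13$. Every orientation belongs to two of these sets, and a unit trip along it costs $2/\sqrt3$ under the third. The resulting factor is $(2+2/\sqrt3)/3=1.0515\ldots$, compared with $E_4=1.0547\ldots$.

## 5. Conclusion

We studied the loss in planar minisum problems when only $k$ of the given orientations are kept. For block norms, the worst factor is the area ratio $\Gamma_k$ of circumscribed symmetric polygons (Theorems 5 and 7). The reason is that the demand and the distance can be merged into one convex body (Theorem 4). In particular, two orientations always suffice up to the sharp factor $4/3$. For the unweighted $A$-distance and $k\ge4$, rounding equally spaced orientations gives the sharp factor $\frac{2k}\pi\tan\frac\pi{2k}$ (Theorems 6 and 7). Thus four suitably chosen orientations increase the cost by less than $5.5\%$, whatever $A$ and the demand are.

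We did not determine $\rho_3$. With the value of $\Gamma_3$ from [17], it lies between $1.1035$ and $1.1082$, and we conjecture that $\rho_3=(3+\sqrt2)/4$. For $k\ge4$, we estimated $\Gamma_k$ only to within $O(k^{-3})$. Our proofs are restricted to the plane.
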